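# Layer-Wise Training with a Pairwise Loss Matches the Best Radial Kernel Network of Any Fixed Depth, Given Quasi-Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a network trained one layer at a time, on a pairwise loss that involves no later layer, can predict as well as the best deep radial kernel network. The result holds for every distribution with bounded inputs and labels, with no realizability or weak-learning assumption. The benchmark is any network of depth $l$ and size $S$. The greedy network has two kernel machines per layer and a skip connection from the input. For fixed $l$, it comes within $\epsilon$ of the benchmark's risk after $\mathrm{poly}(S/\epsilon)$ layers, with weight norms and sample size $\exp(O(\log^{l+1}(S/\epsilon)))$. This holds for the squared loss and, with binary labels, for all Lipschitz losses at once. The similarity loss of Duan et al. has the same guarantee for the hinge risk when two layers are trained at a time. Both results assume that each local problem, which is nonconvex, is solved approximately, and we claim no bound on running time. The main tool is a depth reduction theorem for radial kernel networks. For $l\ge3$, we also prove that both algorithms can fail if their norms and inverse tolerance are only polynomial.

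## 1 Introduction

A kernel network is a feedforward model whose units are kernel machines. Duan, Yu, Chen and Principe (2018) proposed to train such a model without backpropagation. Each hidden layer minimizes a supervised representation similarity (SRS) loss on pairs of examples and is then frozen. Their aim was a greedy procedure that does as well as optimizing all layers together.

Their theorems certify a hidden layer that sends each class to a single point and places the two points as far apart as the kernel allows. Such a layer has already solved the training problem. The case of interest is the opposite one, where a good predictor needs many layers and the labels may be noisy. Duan and Principe (2021) note that guarantees are missing for modules of limited capacity and for general partitions into more than two modules.

The obstacle is that a deep network might compute a function that no single layer can detect, leaving a greedy method with nothing to follow. We prove that this cannot happen for radial kernel networks of fixed depth, provided the single layer may have quasi-polynomial norm. Whenever such a network correlates with the current residual, *one kernel machine* on the raw input achieves an inverse-polynomial pairwise alignment with that residual.

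Our results are the following.

1. **Depth reduction (Theorem 3.1).** A radial kernel network of fixed depth is uniformly close to a mixture, of polynomial total weight, of functions $e^{-Q(x)}$. Each $Q$ is a nonnegative polynomial of polylogarithmic degree.
2. **One layer at a time (Theorem 4.2).** With one fixed pairwise loss for all hidden layers, greedy training matches the risk of every such network, on every distribution.
3. **The original loss (Theorem 4.3).** The SRS loss followed by a support vector machine does the same for the hinge risk, if each module has two layers.
4. **A lower bound (Theorem 4.4).** The quasi-polynomial norms cannot be replaced by polynomial ones.

The comparison is with the global optimum of the benchmark class, so it covers whatever backpropagation could find in that class. The greedy network is larger than the benchmark, and each of its modules sees the input. As in Duan et al. (2018), the guarantee concerns the objectives and presumes an optimizer for the local problems. That optimizer only has to obtain a fraction of the available decrease.

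## 2 Setting and Notations

Let $(X,Y)$ have any distribution with $X\in\mathbb R^d$, $\|X\|\le1$ and $|Y|\le1$. Labels are *binary* if $Y\in\{\pm1\}$. Primes on random variables denote an independent copy, and $\mathrm{clip}$ is the projection onto $[-1,1]$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants unless stated otherwise.

A *radial kernel* has the form
$$k(z,c)=\kappa(\|z-c\|^2),\qquad \kappa(t)=\int_{[0,\infty)} e^{-\omega t}\,d\mu(\omega),$$
with $\mu$ a probability measure. By Schoenberg's theorem, these are exactly the continuous normalized functions of Euclidean distance that are positive definite in every dimension. They include the Gaussian, Laplace and Matérn kernels. We call $k$ *$S$-Lipschitz* if $r\mapsto\kappa(r^2)$ is.

**Definition 2.1.** A *radial network of depth $l$* is a real-valued composition $f=F_l\circ\dots\circ F_1$ of layers
$$F(z)=\alpha_0+Vz+\sum_{\nu=1}^N\alpha_\nu\,k_\nu(z,c_\nu),$$
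with vectors $\alpha_\nu$ and radial kernels $k_\nu$. It has *size* $S\ge2$ if in every layer:

- the input and output dimensions, $N$, and all $\|c_\nu\|$ are at most $S$;
- $\|V\|_{\rm op}+\sum_{\nu\ge0}\|\alpha_\nu\|\le S$, and each $k_\nu$ is $S$-Lipschitz;
- the output has norm at most $S$ whenever the network's input is in the unit ball.

Taking $V=0$ and one kernel per layer gives the kernel MLP of Duan et al. (2018). The definition also allows skip connections and multiple kernels. All units of a layer share one metric, so ordinary neural networks are not covered. Each layer is $S^2$-Lipschitz.

We use two reproducing kernel Hilbert spaces (RKHSs). The space $H_0$ has kernel $k_0(x,\tilde x)=e^{\langle x,\tilde x\rangle-1}$, which is a Gaussian kernel on the unit sphere. A polynomial $Q=\sum_\alpha Q_\alpha x^\alpha$ has $\|Q\|_{H_0}^2=e\sum_\alpha\alpha!\,Q_\alpha^2$. The space $H_L$ has the Laplace kernel $e^{-|b-\tilde b|}$ on $\mathbb R$, and $\|\varphi\|_{H_L}^2=\frac12\int(\varphi^2+\dot\varphi^2)$.

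For real random variables $r$ and $b$ with $r$ bounded, the *pairwise alignment* is
$$\Gamma(r,b)=\mathbb E\big[r\,r'\,e^{-|b-b'|}\big].$$
It equals $\|w\|_{H_L}^2$ for the *witness* $w=\mathbb E[r\,e^{-|b-\cdot|}]$. Consequently,
$$|\mathbb E[r\,\varphi(b)]|\le\|\varphi\|_{H_L}\,\Gamma(r,b)^{1/2},\qquad \mathbb E[r\,w(b)]=\Gamma(r,b).\tag{1}$$

## 3 Reducing the Depth of a Kernel Network

All proofs are in the Appendix.

### 3.1 A Partition of Unity with Polynomial Mass

**Theorem 3.1.** *Let $f$ be a radial network of depth $l$ and size $S$, let $0<\epsilon\le1/2$, and put $s=l\ln(S/\epsilon)$. There is a positive measure $\lambda$ on pairs $(Q,v)$, where $v\in\mathbb R$ and $Q$ is a nonnegative polynomial on $\mathbb R^d$, with the following properties.*

1. *The total mass of $\lambda$ is at most $W=(lS/\epsilon)^{Cl}$.*
2. *Each $Q$ has degree at most $(Cs)^l$ and satisfies $\|Q\|_{H_0}\le R_0=\exp((Cs)^{l+1})$.*
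3. *For every $x$ in the unit ball,*
$$\int e^{-Q(x)}\,d\lambda\le1,\qquad\int_{|v-f(x)|\le\epsilon}e^{-Q(x)}\,d\lambda\ge1-\epsilon .$$

The functions $e^{-Q}$ thus act as soft cells on which $f$ is nearly constant. For every 1-Lipschitz $\psi:\mathbb R\to[-1,1]$, property 3 gives
$$\Big|\psi(f(x))-\int\psi(v)\,e^{-Q(x)}\,d\lambda\Big|\le3\epsilon.\tag{2}$$

Three observations underlie the theorem. First, if the distances from $z$ to the centers are known up to a small constant factor, then a radial layer is close to a polynomial in $z$ of logarithmic degree. Second, a random projection of $z$ to logarithmic dimension reveals those distances. Third, the projection only has to be located to within a fraction of its distance from the nearest projected center. The third observation keeps $W$ polynomial.

Combining (1) and (2) shows that a single machine detects anything a deep network can exploit.

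**Corollary 3.2.** *For every random variable $r$ with $|r|\le2$, and $\psi$ as above,*
$$|\mathbb E[r\,\psi(f(X))]|\le6\epsilon+W\sup_{\|h\|_{H_0}\le R_0}\Gamma(r,h(X))^{1/2}.$$

### 3.2 Networks Bounded in RKHS Norm

The bound on the number of centers can be traded for a bound on RKHS norms.

**Proposition 3.3.** *Let $A\ge2$ and let $f$ have $l$ layers $F(z)=\alpha_0+U\phi(z)$. Suppose that each $\phi$ is the feature map of an $A$-Lipschitz radial kernel, that $\|\alpha_0\|+\|U\|_{\rm HS}\le A$, and that all input and output dimensions are at most $A$. For every distribution of $X$ and $0<\eta\le1/2$, some radial network of depth $l$ and size $(A/\eta)^{O(2^l)}$ is within $\eta$ of $f$ in $L^2$.*

For fixed $l$, the guarantees below therefore also hold against these networks, under the squared loss or a 1-Lipschitz loss.

## 4 A Layer-Wise Framework Without Realizability

### 4.1 The Framework

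A realization consists of a class of candidate modules and a loss on pairs of examples. A module reads the input and the output of the preceding module. For a representation $F$, let $J(F)$ be the expected pair loss and $\hat J(F)$ its average on a batch. From here on, $F_t$ denotes the output of the $t$-th greedy module as a function of $x$.

> **Algorithm 1.**
>
> **Input:** radius $R\ge3$, tolerance $0<\gamma\le1/2$, batch size $n$. Set $F_0\equiv0$.
>
> **For** $t=1,2,\dots$:
> 1. Draw $n$ fresh pairs of examples.
> 2. Train a candidate module on top of $F_{t-1}$ to minimize $\hat J$, and call its output $F_t$.
> 3. If $\hat J(F_t)\le\hat J(F_{t-1})-3\gamma$, freeze the module. Otherwise discard it and return $F_{t-1}$.

Let $\Delta$ be the supremum of $\hat J(F_{t-1})-\hat J(F)$ over all candidates $F$. The optimizer has *quality* $\rho\in(0,1]$ if, whenever $\Delta>0$, it achieves a decrease of at least $\rho\Delta-\gamma$. An exact minimizer has quality 1.

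**Lemma 4.1.** *Consider either realization below, with an optimizer of quality $\rho$ and $n\ge(R/\gamma)^C\ln(2/\delta)$. With probability at least $1-\delta$:*

1. *each frozen module lowers $J$ by at least $\gamma$, and at most $1/\gamma$ modules are frozen;*
2. *no candidate on top of the returned representation lowers $J$ by more than $6\gamma/\rho$.*

To compete with depth $l$ and size $S$ at accuracy $\epsilon\le1/2$, we take $n$ as in the lemma and
$$R=\exp\!\big((Cl\ln(S/\epsilon))^{l+1}\big),\qquad\gamma=\rho\Big(\frac{\epsilon}{lS}\Big)^{Cl},\tag{3}$$
with $C$ sufficiently large. For fixed $l$ and inverse-polynomial $\rho$, the number of layers is polynomial and the total sample size is quasi-polynomial.

Both realizations use the RKHS $H$ on triples $(a,b,x)$, $a\in[-1,1]$, with kernel
$$a\tilde a+e^{-|b-\tilde b|}+k_0(x,\tilde x).$$

### 4.2 Two Realizations

**One layer at a time.** The representation is a pair $F=(a,b)$. A candidate consists of two kernel machines $g,h\in H$ of norm at most $R$, and outputs
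$$\big(\mathrm{clip}\,g(a,b,x),\ h(a,b,x)\big).$$
For a representation $(a,b)$ with residual $r=Y-a$, the pair loss is $\frac12(r^2+r'^2-rr'e^{-|b-b'|})$. Hence
$$J(a,b)=\mathbb E\,r^2-\tfrac12\Gamma(r,b).\tag{4}$$
For binary labels and $a=0$, this is the SRS loss (5) below, up to an increasing affine map.

The task's loss enters only at the output. Call $\ell:[-S,S]\times\{\pm1\}\to\mathbb R$ *admissible* if it is $S$-Lipschitz in its first argument and $|\ell(0,\pm1)|\le S$. It need not be convex. For $p\in\mathbb R$, let $D_\ell(p)$ be the smallest minimizer over $v\in[-S,S]$ of
$$\tfrac{1+p}2\,\ell(v,1)+\tfrac{1-p}2\,\ell(v,-1).$$

**Theorem 4.2.** *Run this realization with parameters (3) and an optimizer of quality $\rho$. With probability at least $1-\delta$, it returns after at most $1/\gamma$ layers a pair $(a,b)$ for which the following hold, for all radial networks $f$ of depth $l$ and size $S$.*

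*(a) $\mathbb E(Y-a(X))^2\le\mathbb E(Y-\mathrm{clip}f(X))^2+\epsilon\le\mathbb E(Y-f(X))^2+\epsilon$.*

*(b) If the labels are binary, then for every admissible loss,*
$$\mathbb E\,\ell\big(D_\ell(a(X)+\xi),Y\big)\le\mathbb E\,\ell(f(X),Y)+\epsilon,$$
*where $\xi$ is independent and uniform on $[-\epsilon_1,\epsilon_1]$, with $\epsilon_1=\epsilon/(20S^2)$.*

For example, the ramp loss yields a classifier with error at most $\Pr(Yf(X)<1/S)+\epsilon$.

**The SRS loss, two layers at a time.** Let the labels be binary and the representation $F$ scalar. A candidate outputs
$$\chi\big(g(0,F,x),\,h(0,F,x)\big).$$
Here $g,h\in H$ have norm at most $R$, and $\chi$ has norm at most $R\gamma^{-6}$ in the RKHS of $e^{-\|p-\tilde p\|}$ on $\mathbb R^2$. The pair loss is the SRS loss with exponent 1:
$$J(F)=\mathbb E\,\big|\mathbb 1_{\{Y=Y'\}}-e^{-|F-F'|}\big|=\Pr(Y=Y')-\Gamma(Y,F).\tag{5}$$
The hidden modules therefore only need to know whether two examples share a class. Finally, an output machine $\hat f=w(F)+w_0$ is fitted by minimizing the hinge loss on $n$ fresh examples, subject to $\|w\|_{H_L}\le2$ and $|w_0|\le1$.

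**Theorem 4.3.** *Run this realization with parameters (3) and an optimizer of quality $\rho$. With probability at least $1-2\delta$, it freezes at most $1/\gamma$ modules, and for all radial networks $f$ of depth $l$ and size $S$,*
$$\mathbb E\max(0,1-Y\hat f(X))\le\mathbb E\max(0,1-Yf(X))+\epsilon.$$

Both realizations have a geometric reading. In the first, $b$ draws together examples whose residuals agree, and the next layer corrects the prediction on the resulting clusters. In the second, a module can move one soft cell of the input space from one class cluster to the other. By Theorem 3.1, such a move is available as long as some deep network does noticeably better.

### 4.3 Could smaller norms suffice?

**Theorem 4.4.** *Fix $l\ge3$. There is $c=c(l)>0$ such that, for infinitely many $S$, some binary task has the following properties.*

1. *A Gaussian kernel MLP $f$ of depth $l$ and size $S$ always satisfies $|f(X)-Y|\le1/100$.*
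2. *Suppose $R$ and $1/\gamma$ are at most $\exp(c(\ln S)^{2-2/l})$, and $n$ is as in Lemma 4.1. Then, with probability at least $1-\delta$, either realization discards its first module, whatever the optimizer. The resulting classifier has error at least $0.49$.*

So a superpolynomial quantity in (3) is unavoidable for these algorithms. We do not determine the right exponent between $2-2/l$ and $l+1$.

Large norms alone do not explain the positive results. Every parity $\pi$ on $\{\pm d^{-1/2}\}^d$ is approximated by a radial network of depth 2 and size $\mathrm{poly}(d)$. For any feature map with $\|\phi\|\le1$, however, Parseval's identity gives $\sum_\pi\|\mathbb E[\pi(X)\phi(X)]\|^2\le1$. Some parity therefore has correlation at most $R2^{-d/2}$ with every single machine of norm $R$. The same example explains why we assume an optimizer: a fast one would learn parities under label noise.

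## 5 Related Works

Duan, Yu and Principe (2020) extended the certificate of Duan et al. (2018) to more losses and architectures. It still requires that examples from different classes be maximally separated. Wu et al. (2020) showed that layer-wise maximization of a kernel dependence measure can reach the ideal kernel on the training sample. To our knowledge, no earlier result compares the population risk of such a procedure with that of the best deep kernel network on an arbitrary distribution.

Other guarantees for layer-wise training assume a structured target or data model (Malach and Shalev-Shwartz, 2018; Dandi et al., 2025; Daniely, 2026; Ren et al., 2026). They give efficient algorithms, which we do not. Zhang et al. (2016) compete with deep networks on all distributions using one fixed kernel, but for sigmoid-like activations their norm bound is at least exponential in the weights. Malach et al. (2021) showed that targets learnable by gradient descent are weakly approximable by shallow networks. Corollary 3.2 applies to every target that the benchmark class can represent. Empirically, shallow auxiliary problems can rival end-to-end training (Belilovsky et al., 2019), and greater width narrows the remaining gap (Mansur and Zylberberg, 2026).

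Our passage from weak correlation to small risk uses known ideas. Training frozen units against residuals goes back to Fahlman and Lebiere (1990) and gradient boosting (Friedman, 2001). Huang et al. (2018) analyzed layer-wise training as boosting under a weak-learning assumption. In our setting, Corollary 3.2 proves a condition of that kind. The Laplace statistic in (4) is used to measure calibration by Kumar et al. (2018). The argument that covers all losses at once is due to Gopalan et al. (2023). Overwriting a predictor on one cell is the step used by Tosh and Hsu (2022) and Globus-Harris et al. (2022).

Theorem 3.1 is similar in spirit to depth reduction for Boolean circuits (Allender, 1989; Beigel and Tarui, 1994). Its proof combines random projections (Achlioptas, 2003) with local expansions at a distance-dependent scale, as in the fast multipole method (Greengard and Rokhlin, 1987). Theorem 4.4 uses the generalized inner product of Babai et al. (1992) and the flat limit of Gaussian kernels (Driscoll and Fornberg, 2002).

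## 6 Conclusion

Radial kernel networks of fixed depth cannot hide their predictions from a single kernel machine of quasi-polynomial norm. Given approximate local optimization and a skip connection from the input, greedy training on a pairwise loss therefore matches their best achievable risk on every bounded distribution. The optimal exponent in the norm remains open, as does the existence of an analogue for ordinary neural networks.

## Appendix: Proofs

### A.1 Depth Reduction

Fix $l,S,\epsilon,s$ as in Theorem 3.1, and set
$$\theta=\tfrac18\epsilon^2S^{-2l},\qquad\beta=\frac{\epsilon}{2l},\qquad p=\lceil\log_2(1/\theta)\rceil=O(s).$$

**Lemma A.1.** *For each layer $F$ of $f$, there is a positive measure $\lambda_F$ of mass $(lS/\epsilon)^{O(1)}$ on pairs $(q,P)$. Here $q$ is a nonnegative quadratic polynomial, $P$ is a polynomial map of degree at most $2p$, and:*

*(i) $\int e^{-q(z)}d\lambda_F\le1$ for every real $z$;*

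*(ii) if $\|z\|\le S+1$, the measure $e^{-q(z)}d\lambda_F$ gives mass at least $1-\beta$ to the pairs with $\|P(z)-F(z)\|\le2S^2\theta$;*

*(iii) for complex $\zeta$, both $|q(\zeta)|$ and $\|P(\zeta)\|$ are at most $(K\max(1,\|\zeta\|))^{2p}$, where $K\ge S^2/\theta$ is common to all layers and $\ln K=O(s)$.*

**Proof.** Put $t_j=2^{1-j}S^2$, and let $T$ be the least index with $t_T\le\theta/50$. Then $T=O(s)$ and $t_T>\theta/100$. Let
$$m=\big\lceil500\ln\big((2S+T+2)/\beta\big)\big\rceil,$$
and let $G$ be a matrix with $m$ rows and independent uniform entries $\pm m^{-1/2}$. Always $\|G\|_{\rm op}\le\sqrt S$. For each fixed vector $u$, Achlioptas (2003) gives
$$\Pr\big(\big|\|Gu\|^2-\|u\|^2\big|>\|u\|^2/10\big)\le2e^{-m/500}.\tag{6}$$

Let $g_t$ be the density of $\mathcal N(0,t^2I/m)$ on $\mathbb R^m$, and let $B(t)$ be the centered ball of radius $t$. By the Chernoff bound, $g_t$ has mass at most $e^{-m/2}$ outside $B(2t)$. Also $1\ge e^{-m/2}g_t(0)\,\mathrm{vol}\,B(t)$, so for all $A>0$,
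$$g_t(0)\,\mathrm{vol}\,B(At)\le(2A)^m.\tag{7}$$

*Construction of the cells.* Fix $G$. For $j<T$, let $E_j$ be the union of the balls of radius $50t_j$ around the points $Gc_\nu$, and let $E_T=\emptyset$. Define
$$u_0=\mathbb 1_{B(3t_0)},\qquad u_{j+1}=(u_j\mathbb 1_{E_j})*g_{\sqrt3\,t_{j+1}},\qquad\bar u_j=u_j\mathbb 1_{E_j^c}.$$
These functions take values in $[0,1]$. Since $t_j^2=3t_{j+1}^2+t_{j+1}^2$, we have
$$u_j*g_{t_j}=\bar u_j*g_{t_j}+u_{j+1}*g_{t_{j+1}}.$$
As $u_{T+1}=0$, summing gives
$$\sum_{j=0}^T\bar u_j*g_{t_j}=u_0*g_{t_0}\le1.\tag{8}$$

Define a measure on triples $(G,j,v)$ by taking the law of $G$, counting measure on $0\le j\le T$, and density $g_{t_j}(0)\bar u_j(v)$ in $v\in\mathbb R^m$. To each triple attach
$$q(z)=\frac{m\|Gz-v\|^2}{2t_j^2}.$$
Let $\lambda_F$ be the restriction of this measure to $\|v\|\le3t_0$. Since $g_{t_j}(0)e^{-q(z)}=g_{t_j}(Gz-v)$, property (i) follows from (8).

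For $j\ge1$,
$$\int\bar u_j\le\mathrm{vol}\,E_{j-1}\le S\,\mathrm{vol}\,B(100t_j),$$
and the final bound also holds for $j=0$. By (7), the total mass is at most $(T+1)S\,200^m=(lS/\epsilon)^{O(1)}$.

Now fix $z$ with $\|z\|\le S+1$, so that $\|Gz\|\le t_0$. Call a triple *good* if:

- $\bar u_j(v)>0$ and $\|Gz-v\|\le2t_j$;
- the event in (6) occurs for none of the vectors $z-c_\nu$.

**Claim 1.** *Good triples have mass at least $1-\beta$ under $e^{-q(z)}d\lambda_F$.*

Good triples satisfy $\|v\|\le3t_0$, so we may ignore the restriction. By (8), the total mass for each $G$ then lies in $[1-e^{-m/2},1]$. Triples with $\|Gz-v\|>2t_j$ contribute at most $(T+1)e^{-m/2}$, because $\bar u_j\le1$. Those failing the last condition contribute at most $2Se^{-m/500}$. The choice of $m$ proves the claim.

**Claim 2.** *Put $A_\nu(z)=\|z-c_\nu\|^2+\theta^2$ and $\tilde A_\nu=\|v-Gc_\nu\|^2+\theta^2$. For a good triple, $|A_\nu(z)/\tilde A_\nu-1|\le1/2$ for all $\nu$.*

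If $j<T$, then $\|v-Gc_\nu\|\ge50t_j$. If $j=T$, then $\theta\ge50t_j$. In both cases $\|Gz-v\|\le\tilde A_\nu^{1/2}/25$. Let $\hat A=\|G(z-c_\nu)\|^2+\theta^2$. The triangle inequality gives $\hat A/\tilde A_\nu\in[0.96^2,1.04^2]$, and goodness gives $\hat A/A_\nu(z)\in[0.9,1.1]$. The claim follows.

*Construction of the polynomials.* For $|u|\le1$,
$$\kappa_\nu(\tilde A_\nu(1+u))=\sum_{i\ge0}a_{\nu i}u^i,\qquad a_{\nu i}=\int e^{-\omega\tilde A_\nu}\frac{(-\omega\tilde A_\nu)^i}{i!}\,d\mu_\nu(\omega),$$
and $\sum_i|a_{\nu i}|=1$. Attach to the triple the polynomial map
$$P(z)=\alpha_0+Vz+\sum_{\nu=1}^N\alpha_\nu\sum_{i=0}^pa_{\nu i}\Big(\frac{A_\nu(z)}{\tilde A_\nu}-1\Big)^i.$$
For a good triple, Claim 2 puts the inner sum within $2^{-p}\le\theta$ of $\kappa_\nu(A_\nu(z))$. That value is within $S\theta$ of $k_\nu(z,c_\nu)$. Thus $\|P(z)-F(z)\|\le S(S+1)\theta$, and Claim 1 gives (ii).

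For (iii), extend the polynomials to complex $\zeta$ and write $M=\max(1,\|\zeta\|)$. Then
$$|A_\nu(\zeta)/\tilde A_\nu-1|\le(3SM/\theta)^2,\qquad\|G\zeta-v\|\le7S^2M.$$
Since $t_j>\theta/100$, we may take $K=500\sqrt m\,S^2/\theta$. ∎

**Proof of Theorem 3.1.** Take the product of $\lambda_{F_1},\dots,\lambda_{F_l}$ and the measure $dv/(\sqrt\pi\theta)$ on $[-S-1,S+1]$. Its mass is $(lS/\epsilon)^{O(l)}$. Given $(q_i,P_i)_{i\le l}$ and $v$, define
$$Z_0=x,\qquad Z_i=P_i(Z_{i-1}),\qquad Q(x)=\sum_{i=1}^lq_i(Z_{i-1})+\frac{(Z_l-v)^2}{\theta^2}.$$
Let $\lambda$ be the image of the product measure under the map to $(Q,v)$. This gives property 1.

Fix $x$. Integrate $e^{-Q(x)}$ first over $v$, then over the layers from last to first. By (i), the result is at most 1.

Next, follow the layers from first to last. If the approximation in (ii) has held up to layer $i$, then
$$\|Z_i-F_i\circ\dots\circ F_1(x)\|\le2\theta\sum_{j=1}^iS^{2j}\le4S^{2l}\theta\le\epsilon/2.$$
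In particular $\|Z_i\|\le S+1$, so (ii) applies to the next layer. At the end, Chebyshev's inequality gives the values $|v-Z_l|\le\epsilon/2$ a Gaussian weight of at least $1-2\theta^2/\epsilon^2\ge1-\epsilon/2$. All these values lie in the range of $v$. The mass on $|v-f(x)|\le\epsilon$ is therefore at least $(1-\beta)^l(1-\epsilon/2)\ge1-\epsilon$. This proves property 3.

The degree of $Q$ is at most $D=2(2p)^l$. On the complex torus $|x_1|=\dots=|x_d|=1$ we have $\|Z_0\|\le K$. Induction with (iii) gives $\|Z_i\|\le K^{(4p)^i}$ there, and hence $|Q|\le K^{O((4p)^l)}$. Parseval's identity on the torus yields
$$\|Q\|_{H_0}^2\le e\,D!\sum_\alpha Q_\alpha^2\le e\,D!\,K^{O((4p)^l)}\le\exp((Cs)^{l+1}).$$
This proves property 2. ∎

**Proof of Corollary 3.2.** Since $Q\ge0$, we have $e^{-Q}=\varphi(Q)$ for $\varphi=e^{-|\cdot|}$, which has unit norm in $H_L$. By (1), $|\mathbb E[re^{-Q(X)}]|\le\Gamma(r,Q(X))^{1/2}$. Integrate over $\lambda$ and apply (2). ∎

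**Proof of Proposition 3.3.** Replace the layers in order. Let $Z$ be the output of the layers already replaced, and let $\Sigma=\mathbb E[\phi(Z)\otimes\phi(Z)]$. For an integer $N$, put $\tau=N^{-1/2}$ and $\alpha(c)=U(\Sigma+\tau)^{-1}\phi(c)$. Then
$$\mathbb E[\alpha(Z')k(Z',z)]=U(\Sigma+\tau)^{-1}\Sigma\,\phi(z).$$
Since $t/(t+\tau)^2\le1/(4\tau)$ for $t\ge0$, this function has mean squared distance at most $A^2\tau/4$ from $U\phi$. For the same reason, $\mathbb E\|\alpha(Z')\|^2\le A^2/(4\tau)$.

Averaging over $N$ independent centers adds variance at most $A^2/(4\tau N)$. Some choice of centers therefore has $L^2$ error at most $AN^{-1/4}$. The norms of its coefficients sum to at most $A\sqrt N$. So the outputs of the new layer, and the centers of the next one, have norm at most $A+A\sqrt N$.

Each original layer satisfies $\|F(z)-F(\tilde z)\|\le A\sqrt{2A\|z-\tilde z\|}$. The $L^2$ error after $i$ layers thus obeys $e_i\le A\sqrt{2Ae_{i-1}}+AN^{-1/4}$, with $e_0=0$. Taking $N=(A/\eta)^{O(2^l)}$ gives $e_l\le\eta$. ∎

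### A.2 Layer-Wise Training

**Proof of Lemma 4.1.** Condition on the frozen modules. The kernel of $H$ is at most 3 on the diagonal, so $(g,h)$ takes values in $[-2R,2R]^2$. By Sudakov's inequality, the ball of radius $R$ in $H$ has an $\eta$-cover of size $\exp(O(R^2/\eta^2))$ in every empirical $L^2$ metric.

In the second realization, $\chi$ is bounded by $R\gamma^{-6}$ and satisfies
$$|\chi(p)-\chi(\tilde p)|\le R\gamma^{-6}\sqrt{2\|p-\tilde p\|}.\tag{9}$$
Discretizing the square and the range gives a uniform $\eta$-cover of these functions of size $\exp((R/\gamma\eta)^{O(1)})$.

Both pair losses lie in $[0,6]$ and are $O(1)$-Lipschitz in the module outputs. The loss class therefore has empirical $L^1$ covers at scale $\gamma/8$ of size $\mathcal N=\exp((R/\gamma)^{O(1)})$. The standard covering bound (Pollard, 1984, Chapter II) states that
$$\Pr\big(\sup|\hat J-J|>\gamma\big)\le8\mathcal Ne^{-n\gamma^2/C}.$$
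So with probability at least $1-\delta$, we have $|\hat J-J|\le\gamma$ for the current representation and all candidates, in each of the first $\lfloor1/\gamma\rfloor+1$ rounds.

On this event, each frozen module lowers $J$ by at least $\gamma$. As $J\ge0$ and $J(F_0)\le1$, part 1 follows. In the last round, either $\Delta\le0$ or $\rho\Delta-\gamma<3\gamma$. No candidate then lowers $J$ by more than $4\gamma/\rho+2\gamma\le6\gamma/\rho$. ∎

In the next two proofs, we work on the event of Lemma 4.1 and apply Theorem 3.1 at accuracy $\epsilon_1=\epsilon/(20S^2)$. For $C$ large, (3) ensures that $R\ge R_0$ and $\sqrt{\gamma/\rho}\le\epsilon_1^2/(10W)$.

**Proof of Theorem 4.2.** Let $(a,b)$ be the returned pair and let $r=Y-a$.

**Claim 3.** *$\Gamma(r,h(a,b,X))\le24\gamma/\rho$ whenever $\|h\|_H\le R$.*

Let $w$ be the witness of $\Gamma_0=\Gamma(r,b)$. Then $|w|\le\|w\|_{H_L}=\Gamma_0^{1/2}\le2$, so $g=a+w(b)$ has norm at most 3 in $H$. By (1),
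$$\mathbb E(Y-\mathrm{clip}\,g)^2\le\mathbb E(r-w(b))^2\le\mathbb E\,r^2-\Gamma_0.$$
The candidate $(g,0)$ thus lowers $J$ by at least $\Gamma_0/2$, which forces $\Gamma_0\le12\gamma/\rho$. The candidate $(a,h)$ lowers $J$ by exactly $\frac12(\Gamma(r,h)-\Gamma_0)$. This is at most $6\gamma/\rho$, and the claim follows.

By Claim 3 and Corollary 3.2, every 1-Lipschitz $\psi$ bounded by 1 satisfies
$$|\mathbb E[r\,\psi(f(X))]|\le6\epsilon_1+5W\sqrt{\gamma/\rho}\le7\epsilon_1.\tag{10}$$
Now let $\varphi:[-1,1]\to[-1,1]$ be $(1/\epsilon_1)$-Lipschitz. Extend it linearly to zero at $\pm2$, and by zero beyond. Then $\|\varphi\|_{H_L}\le2/\epsilon_1$. Claim 3 with $h=a$, together with (1), gives
$$|\mathbb E[r\,\varphi(a)]|\le\epsilon_1.\tag{11}$$

For (a), expand the square and use (10) and (11):
$$\mathbb E(Y-\mathrm{clip}f)^2\ge\mathbb E\,r^2-2\,\mathbb E[r(\mathrm{clip}f-a)]\ge\mathbb E\,r^2-16\epsilon_1.$$

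For (b), write $\ell(v,y)=\ell_0(v)+2S^2y\,\psi(v)$. Admissibility makes $\psi$ 1-Lipschitz and bounded by 1, and we extend it by constants outside $[-S,S]$. Put $v=D_\ell(a+\xi)$. By the definition of $D_\ell$,
$$\ell_0(v)+2S^2(a+\xi)\psi(v)\le\ell_0(f)+2S^2(a+\xi)\psi(f).$$
Since $Y=(a+\xi)+(r-\xi)$, it follows that
$$\ell(v,Y)-\ell(f,Y)\le2S^2(r-\xi)(\psi(v)-\psi(f)).$$
The function $\varphi(p)=\mathbb E_\xi\,\psi(D_\ell(p+\xi))$ is bounded by 1 and is $(1/\epsilon_1)$-Lipschitz. By (10), (11) and $|\xi|\le\epsilon_1$, the expected right side is at most $2S^2(1+7+2)\epsilon_1=\epsilon$. ∎

**Proof of Theorem 4.3.** Let $F$ be the returned representation. Write $\bar y=\mathbb EY$ and $e(\sigma)=\mathbb E[Y\sigma(X)]$.

**Claim 4.** *Some feasible output machine $\sigma$ takes values in $[-1,1]$ and satisfies $e(\sigma)\ge0$ and $\Gamma(Y,F)\le\frac12(\bar y^2+e(\sigma)^2)$.*

Let $w$ be the witness of $\Gamma(Y,F)$ scaled to unit norm, or $w=0$ if the witness vanishes. Suppose $w$ takes values $A_+\ge0$ and $-A_-\le0$. Since the Laplace kernel is nonnegative, the reproducing property and Cauchy–Schwarz give $A_+^2+A_-^2\le(A_+^2+A_-^2)^{1/2}$. Together with $|w|\le1$, this shows that the range of $w$ lies in some interval $[-A_-,A_+]$ with $A_\pm\ge0$ and $A_+^2+A_-^2=1$.

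Define $\sigma\in[-1,1]$ by
$$w(F)=\tfrac12(A_+-A_-)+\tfrac12(A_++A_-)\sigma.$$
It is feasible because $A_++A_-\ge1$. By Cauchy–Schwarz,
$$\Gamma(Y,F)^{1/2}=\mathbb E[Yw(F)]\le\big(\tfrac12(\bar y^2+e(\sigma)^2)\big)^{1/2}.$$
Replacing $\sigma$ by $-\sigma$ if necessary proves the claim.

**Claim 5.** *$e(\sigma)\ge e(\mathrm{clip}f)-\epsilon/2$.*

Suppose not. By (2) and property 3 of Theorem 3.1,
$$\int\mathbb E\big[Y(\mathrm{clip}\,v-\sigma)e^{-Q(X)}\big]\,d\lambda\ge\epsilon/2-4\epsilon_1\ge\epsilon_1.$$
So for some $(Q,v)$, the function
$$\sigma_+=\sigma+(\mathrm{clip}\,v-\sigma)e^{-|Q|}\in[-1,1]$$
has $e(\sigma_+)\ge e(\sigma)+\epsilon_1/W$.

Let $\tau$ be uniform on $[-1,1]$, and put
$$\sigma_\tau=\mathrm{sign}(\sigma_+-\tau),\qquad F_\tau=\gamma^{-1}\mathrm{clip}\big((\sigma_+-\tau)/\gamma\big).$$
For a fixed pair of inputs, except with probability $2\gamma$ over $\tau$, the value $e^{-|F_\tau-F_\tau'|}$ is within $e^{-2/\gamma}\le\gamma$ of $\frac12(1+\sigma_\tau\sigma_\tau')$. Also $\mathbb E_\tau\sigma_\tau=\sigma_+$. Jensen's inequality and Claim 4 give
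$$\mathbb E_\tau\Gamma(Y,F_\tau)\ge\tfrac12(\bar y^2+e(\sigma_+)^2)-3\gamma\ge\Gamma(Y,F)+\tfrac12(\epsilon_1/W)^2-3\gamma.$$
Fix a $\tau$ that attains this bound.

It remains to realize $F_\tau$ by a module. Take $g=w(F)$ and $h=Q(x)$. Writing $\sigma$ as a clipped affine function of $g$, we see that $F_\tau$ is a function of $(g,h)\in\mathbb R^2$ that is bounded by $1/\gamma$ and is $O(\gamma^{-2})$-Lipschitz. Mollify it at scale $\gamma^3$ and cut it off smoothly outside $[-2R,2R]^2$.

The resulting function $\chi$ has error $O(\gamma)$ on that square. Its derivatives up to order two are $O(\gamma^{-5})$, so its second-order Sobolev norm is $O(R\gamma^{-5})$. The planar Laplace kernel has spectral density proportional to $(1+\|\omega\|^2)^{-3/2}$, so the RKHS norm of $\chi$ is also $O(R\gamma^{-5})$. This is at most $R\gamma^{-6}$ when $C$ in (3) is large.

This candidate lowers $J$ by at least $\frac12(\epsilon_1/W)^2-O(\gamma)>6\gamma/\rho$, contradicting Lemma 4.1. The claim follows.

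The hinge risk of $\sigma$ equals $1-e(\sigma)$, and that of $f$ is at least $1-e(\mathrm{clip}f)$. The feasible output machines lie in a ball of constant radius. By the covering bound used for Lemma 4.1, with probability at least $1-\delta$ the risk of $\hat f$ exceeds that of $\sigma$ by at most $\epsilon/2$. ∎

### A.3 The Lower Bound

**Proof of Theorem 4.4.** Constants in this proof may depend on $l$. For a large integer $q$, put $p=q^{l-1}$, $t=8^p$ and $d=pt$. Let $X$ be uniform on $\{\pm d^{-1/2}\}^{t\times p}$, and define
$$z_{ij}=\tfrac12(1+\sqrt d\,X_{ij}),\qquad\Sigma=\sum_{i=1}^t\prod_{j=1}^pz_{ij},\qquad Y=(-1)^\Sigma.$$

*The deep network.* For a monomial $u_{j_1}\cdots u_{j_r}$ with $r\le q$, consider
$$e^{-\|u\|^2/L^2}\prod_{i=1}^r\frac L2\big(e^{2u_{j_i}/L}-1\big).$$
Expand the product and complete the squares. The result is a combination of $2^r$ Gaussian kernels of bandwidth $L$, with centers of norm at most $qL$ and coefficients at most $L^qe^{q^2}$ in absolute value. On $[-2,2]^{d'}$ with $d'\le d$, it equals the monomial times $1+O(d/L)$.

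Use $l-1$ such layers to evaluate each product in $\Sigma$ as a tree of fan-in $q$, with the last of them also adding the $t$ products. In the first layer, each product of bits expands into $2^q$ monomials in $X$ with coefficients at most $d^{q/2}$. Each later multiplication amplifies errors by at most $q2^q\le d$. With $L=d^{l+3}$ and $q$ large, we obtain $\tilde\Sigma$ within $1/100$ of $\Sigma$.

The output layer $\sum_{j=0}^t(-1)^je^{-9(\tilde\Sigma-j)^2}$ is then within $1/100$ of $Y$. The network has size $S=d^{O(q)}$. Thus $\ln S=O(q^l)$ and $p^2=\Omega((\ln S)^{2-2/l})$.

**Claim 6.** *Every real polynomial $P$ of degree less than $p$ satisfies $|\mathbb E[Ye^{iP(X)}]|\le e^{-2^p}$.*

Each monomial omits one of the $p$ columns of $X$. So $e^{iP}$ is a product of $p$ functions of modulus one, the $j$-th of which does not depend on column $j$. Applying Cauchy–Schwarz once per column, as in Babai et al. (1992), gives
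$$|\mathbb E[Ye^{iP}]|^{2^p}\le\mathbb E\prod_{\omega\in\{0,1\}^p}Y(z_1^{\omega_1},\dots,z_p^{\omega_p}),$$
where $z_j^0,z_j^1$ are independent copies of column $j$. The right side factors over rows and equals
$$\Big(\mathbb E(-1)^{\prod_j(z_{1j}^0+z_{1j}^1)}\Big)^t=(1-2^{1-p})^t.$$
Since $t=8^p$, the claim follows.

**Claim 7.** *Let $B=2^{p^2/20}$, and let $g,h$ have norm at most $B$ in the RKHS of $1+k_0$. Let $\Phi:\mathbb R^2\to[-1,1]$ satisfy $|\Phi(u)-\Phi(\tilde u)|\le B\|u-\tilde u\|^{1/2}$. Then $|\mathbb E[Y\Phi(g,h)]|\le1/B$.*

On the cube, the eigenvalue of this kernel at a parity of degree $j\ge1$ is
$$e^{-1}\cosh^d(1/d)\tanh^j(1/d)\le d^{-j}.$$
Hence $g$ and $h$ are within $B\,8^{-p^2/2}$ in $L^2$ of polynomials of degree less than $p$.

Multiply $\Phi$ by a Lipschitz cutoff equal to 1 on $[-2B,2B]^2$, which contains the values of $(g,h)$, and to 0 outside $[-3B,3B]^2$. Extend it with period $6B$. Its Fejér mean of order $M$ has uniform error $O(B\sqrt{B/M})$, which is at most $1/(2B)$ for some $M=O(B^5)$. This mean has $O(B^{10})$ terms, with coefficients of modulus at most 1 and frequencies $O(B^4)$. By Claim 6, for large $q$,
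$$|\mathbb E[Y\Phi(g,h)]|\le\frac1{2B}+O(B^{10})\big(e^{-2^p}+B^58^{-p^2/2}\big)\le\frac1B.$$

*The algorithms stop.* Choose $c$ so that the hypothesis implies $R,1/\gamma\le B^{1/8}$. Because $F_0=0$, the machines $g,h$ of the first round satisfy the norm condition of Claim 7.

In the first realization, apply Claim 7 to $a=\mathrm{clip}\,g$, and to $e^{-|h-h'|}$ with the second example held fixed. Since $\Gamma(a,h)\le\mathbb Ea^2$, expanding (4) gives
$$J(F_1)\ge1-4/B\ge J(F_0)-4/B.$$

In the second realization, (9) and $\sqrt2R\gamma^{-6}\le B$ let us apply Claim 7 to $e^{-|F_1-F_1'|}$, again with the second example fixed. Thus $\Gamma(Y,F_1)\le1/B$ and $J(F_1)\ge J(F_0)-1/B$.

In both cases the decrease is less than $\gamma$. By part 1 of Lemma 4.1, which does not depend on the optimizer, the module is discarded with probability at least $1-\delta$. The prediction then ignores $X$. Claim 6 with $P=0$ gives $|\mathbb EY|\le e^{-2^p}$, so the error is at least $0.49$. ∎
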